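# How many measurements certify reachability of a linear system with convex conic constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** State measurements of a conically constrained linear system are informative for reachability if every system that explains them is reachable. We study how many measurements this takes. If only the input is constrained, then $4n+1$ suffice, where $n$ is the state dimension. Under joint constraints on state and input there is no bound in terms of $n$ alone, and the number depends on the margin $\varepsilon$ by which the system passes the spectral test for reachability. Our main result is that the worst-case number is $\Theta(n+\varepsilon^{-1}\log n)$ whenever $n\ge\log_2^5(1/\varepsilon)$. The upper bound holds in all dimensions. In the plane the number is $\Theta(\varepsilon^{-1/2})$. In each fixed dimension $n\ge3$ the growth exponent lies strictly between $1/2$ and $1$, and it tends to $1$ as $n$ grows.

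## I. Introduction

How many measurements of a constrained linear system does it take to prove that the system is reachable? The informativity framework of [2] makes this question precise: data prove a property when no system without that property could have produced them. Eising and Camlibel [1] applied this idea to linear systems with convex conic constraints, written as difference inclusions of convex processes. Building on the spectral theory of such processes [3]–[5] (see also [6]), they obtained a test for whether a given data set is informative for reachability. The size that a data set must have to pass the test does not seem to have been studied.

The core of the test is that the vectors $y-\lambda x$, taken over the measured transitions $(x,y)$, positively span the state space for every $\lambda\ge0$. For a single $\lambda$, at most $2n$ transitions are needed, by Steinitz's theorem [7]. When only the input is constrained, just finitely many values of $\lambda$ matter. One might therefore expect a general bound in terms of $n$. We will see that there is none, even for $n=2$.

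The closest earlier work concerns unconstrained systems. The length of experiments for identification is bounded in [8] and determined exactly in [9], in terms of integer invariants of the system. The duration of experiments for robust stabilization is studied in [10]. The sample bounds of [11] concern the different task of approximating a reachable set. The parameter that governs our problem is a variant of the distance to uncontrollability, introduced for linear systems in work such as [12] and studied for convex processes in [13]. We call it the margin.

Let $T(n,\varepsilon)$ be the size of a smallest informative data set, in the worst case over reachable processes on $\mathbb R^n$ with margin $\varepsilon$. We make three contributions.

1. We prove that $T(n,\varepsilon)\le 2n+O(\varepsilon^{-1}\log n)$ for $n\ge 2$. Up to a logarithm, the costs of dimension and of a small margin are additive.
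2. We prove a matching lower bound, including the logarithm, for $n\ge\log_2^5(1/\varepsilon)$.
3. We show that fixed dimensions behave differently. The rate is $\varepsilon^{-1/2}$ for $n=2$, and it is polynomially larger for $n=3$. The exponent is at most $1-1/n$, and it approaches $1$ as $n\to\infty$.

Section II introduces convex processes and the margin, and Section III states the problem. Section IV recalls the known tests and adapts them to our use. The first two contributions are proved in Section V and the third in Section VI. Section VII concludes.

## II. Convex processes

We write $|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set, and $\|\cdot\|$ for the operator norm. A finite family of vectors *positively spans* $\mathbb R^n$ if its conic hull is $\mathbb R^n$. Equivalently, every $\xi\neq0$ has positive inner product with some member. Such a family has at least $n+1$ members, and some combination of them with strictly positive weights is zero.

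A *convex process* is a set-valued map $H:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graph $\operatorname{gr}H=\{(x,y)\mid y\in H(x)\}$ is a convex cone. It is *closed* if its graph is closed, and *strict* if $H(x)\ne\varnothing$ for all $x$. The inclusion
$$x_{k+1}\in H(x_k)$$
describes the system $x_{k+1}=Ax_k+Bu_k$ with $(x_k,u_k)$ confined to a convex cone $\mathcal C$, if we take $H(x)=\{Ax+Bu\mid (x,u)\in\mathcal C\}$.

A state is *feasible* if an infinite trajectory starts there. Let $\mathcal R(H)$ be the set of endpoints of finite trajectories from the origin. The process is *reachable* if $\mathcal R(H)$ contains all feasible states. It is *null-controllable* if every feasible state can be steered to the origin. For a strict process all states are feasible.

Let $L_+(H)$ be the process whose graph is the linear span of $\operatorname{gr}H$. The *dual process* $H^-$ is defined by $p\in H^-(q)$ if and only if $p^\top x\ge q^\top y$ on $\operatorname{gr}H$. A real $\lambda$ is an *eigenvalue* of $H^-$ if $\lambda\xi\in H^-(\xi)$ for some $\xi\ne0$, that is, if $\xi^\top(y-\lambda x)\le0$ on $\operatorname{gr}H$.

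To treat large and small eigenvalues alike, put $\lambda=\tan\theta$ and define
$$P_\theta(x,y):=y\cos\theta-x\sin\theta,\qquad Q_\theta(x,y):=x\cos\theta+y\sin\theta .$$
These maps have norm one. Moreover, $\|P_\theta-P_\varphi\|\le|\theta-\varphi|$, and for $|\theta-\varphi|<\pi/2$,
$$P_\theta=\cos(\theta-\varphi)\,\big(P_\varphi-\tan(\theta-\varphi)\,Q_\varphi\big).\tag{1}$$

**Definition 1.** A convex process $H$ *has margin* $\varepsilon\in(0,1]$ if, for all $\theta\in[0,\pi/2]$ and $v\in\mathbb R^n$, there is $p\in\operatorname{gr}H$ with
$$P_\theta p=v,\qquad |p|\le|v|/\varepsilon.\tag{2}$$

Taking $\theta=\pi/2$ shows that such a process is strict. For closed $H$, a comparison of support functions shows that (2) is equivalent to
$$\operatorname{dist}\big((\xi\cos\theta,\,\xi\sin\theta),\ \operatorname{gr}H^-\big)\ge\varepsilon\tag{3}$$
for all unit vectors $\xi$ and all $\theta\in[0,\pi/2]$. The margin thus measures how far $H^-$ is from having an eigenvalue in $[0,\infty]$.

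## III. Problem formulation

As in [1], a *data set* of $H$ is a finite set $\mathcal D\subseteq\operatorname{gr}H$ of exactly measured transitions. It is *informative for reachability* if every convex process whose graph contains $\mathcal D$ is reachable. Informativity for null-controllability is defined in the same way. Let
$$T(H):=\inf\{|\mathcal D| \;:\; \mathcal D\subseteq\operatorname{gr}H\text{ is informative for reachability}\}.$$
Let $T(n,\varepsilon)$ be the supremum of $T(H)$ over all closed, reachable convex processes on $\mathbb R^n$ that have margin $\varepsilon$. This is a nonincreasing function of $\varepsilon\in(0,1]$.

**Problem 1.** Determine the order of growth of $T(n,\varepsilon)$.

**Remark 2.** Like the teaching dimension in learning theory [14], $T(H)$ refers to the most favorable choice of data. Our lower bounds therefore apply to every experiment, whether adaptive, randomized or restarted at will. Our upper bounds show that short certificates exist, and their construction uses knowledge of $H$.

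## IV. Analysis of convex processes

We use two known results. The first is the strict case of [1, Thm. 4], which originates in [3]–[5].

**Proposition 3.** *A strict convex process $H$ is reachable if and only if $\mathcal R(L_+(H))=\mathbb R^n$ and $H^-$ has no nonnegative eigenvalues.*

A strict process satisfies $H^-(0)=\{0\}$. By (3) and compactness, every closed, strict, reachable process therefore has a positive margin. The second result is a special case of [1, Thms. 10 and 13].

**Proposition 4.** *Let $\mathcal D\subseteq\mathbb R^n\times\mathbb R^n$ be finite. Suppose that the process with graph $\operatorname{span}\mathcal D$ has reachable set $\mathbb R^n$. Suppose also that $\{x\mid(x,y)\in\mathcal D\}$ and all the sets $\{y-\lambda x\mid (x,y)\in\mathcal D\}$, $\lambda\ge0$, positively span $\mathbb R^n$. Then $\mathcal D$ is informative for reachability and for null-controllability.*

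The following form is convenient for counting.

**Lemma 5.** *Let $\mathcal D$ be a data set of a strict, reachable convex process $H$.*

1. *If $\mathcal D$ is informative for reachability or for null-controllability, then $P_\theta\mathcal D$ positively spans $\mathbb R^n$ for all $\theta\in(0,\pi/2)$.*
2. *If $\operatorname{span}\mathcal D=\operatorname{span}\operatorname{gr}H$ and $P_\theta\mathcal D$ positively spans $\mathbb R^n$ for all $\theta\in[0,\pi/2]$, then $\mathcal D$ is informative for both properties.*

**Proof.** Suppose that $\xi^\top y\le\lambda\xi^\top x$ on $\mathcal D$ for some $\xi\neq0$ and $\lambda>0$. This half-space is the graph of a strict convex process, whose trajectories satisfy $\xi^\top x_k\le\lambda^k\xi^\top x_0$. That process can neither reach $\xi$ nor steer $-\xi$ to the origin. This proves 1). Statement 2) follows from Proposition 4, because $\mathcal R(L_+(H))\supseteq\mathcal R(H)=\mathbb R^n$. ∎

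The process with graph $\mathbb R^{2n}$ has margin $1$, so the lemma gives
$$T(n,\varepsilon)\ge n+1.\tag{4}$$
For input constraints this is already the right order.

**Example 6.** Let $H(x)=Ax+\mathcal U$ be reachable, where $\mathcal U$ is a convex cone. Measure $(x,Ax)$ for $n+1$ positively spanning states $x$. Also measure $(0,u)$ for a basis of $\operatorname{span}\mathcal U$ chosen from $\mathcal U$. The conditions of Lemma 5.2 can now fail only where $\lambda=\tan\theta$ is an eigenvalue of $A$.

If such a $\lambda$ has geometric multiplicity $g$, then Proposition 3 implies that $\mathcal U$ projects onto the $g$-dimensional space $\mathbb R^n/\operatorname{im}(A-\lambda I)$. Hence $g+1$ further pairs $(0,u)$ deal with $\lambda$. Altogether $T(H)\le4n+1$, regardless of the margin.

In several proofs we rotate the graph so that the spectral parameter ranges over $[-1,1]$. Define
$$Op:=(Q_{\pi/4}\,p,\ P_{\pi/4}\,p),\qquad E_\lambda(x,y):=y-\lambda x .$$
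The map $O$ is orthogonal, and (1) gives
$$P_\theta=\cos(\theta-\pi/4)\,E_\lambda O,\qquad\lambda=\tan(\theta-\pi/4).\tag{5}$$
Call a finite set $\mathcal D\subseteq\mathbb R^{2n}$ *complete* if $E_\lambda\mathcal D$ positively spans $\mathbb R^n$ for every $\lambda\in(-1,1)$.

**Lemma 7.** *Let $\mathcal K$ be a closed convex cone that spans $\mathbb R^{2n}$. Suppose that for all $\lambda\in[-1,1]$ and $v\in\mathbb R^n$ there is $p\in\mathcal K$ with $E_\lambda p=v$ and $|p|\le|v|/(\sqrt2\,\varepsilon)$. If every complete subset of $\mathcal K$ has at least $N$ elements, then $T(n,\varepsilon)\ge N$.*

**Proof.** Let $\operatorname{gr}H=O^{-1}\mathcal K$. By (5), $H$ has margin $\varepsilon$, so it is strict and $H^-$ has no nonnegative eigenvalues. Its graph spans $\mathbb R^{2n}$, so $H$ is reachable by Proposition 3. If $\mathcal D\subseteq\operatorname{gr}H$ is informative, then $O\mathcal D$ is complete by Lemma 5.1. ∎

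## V. Informative data in high dimensions

We begin with the upper bound. Choosing a positively spanning set at each point of a grid of angles would cost at least $n$ measurements per grid point. Instead, we share one basis among many grid points and add only logarithmically many measurements at each. The basis has maximal volume, as for the barycentric spanners of [15]. The added measurements are successive corrections, as in perturbation arguments for surjective convex processes [16].

**Theorem 8.** *For all $n\ge1$ and $\varepsilon\in(0,1]$,*
$$T(n,\varepsilon)\le 2n+\frac{10\log_2(n+1)+15}{\varepsilon}.$$

**Proof.** Let $H$ be closed and reachable with margin $\varepsilon$. Divide $[0,\pi/2]$ into $s=\lceil4/\varepsilon\rceil\le5/\varepsilon$ equal *short* intervals. Group them into $\lceil s/(2n)\rceil$ *long* intervals, each consisting of at most $2n$ consecutive short ones. Short intervals have length at most $\pi\varepsilon/8$, and long intervals have length at most $n\varepsilon$.

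For a long interval $I$, define
$$\mathcal S:=\{p\in\operatorname{gr}H \;:\; |p|\le1,\ |P_\theta p|\le(n+1)\varepsilon\text{ for all }\theta\in I\}.$$
This compact set has the same span as $\operatorname{gr}H$. Let $r\le2n$ be the dimension of that span, and choose $d_1,\dots,d_r\in\mathcal S$ spanning a parallelepiped of maximal volume. By Cramer's rule, every element of $\mathcal S$ is a combination of the $d_i$ with coefficients in $[-1,1]$. Put $c:=\sum_id_i$.

Let $\theta\in I$, and let $\xi$ be a unit vector with $\xi^\top P_\theta d_i\le0$ for all $i$. By (2) there is $p\in\operatorname{gr}H$ with $|p|\le1$ and $P_\theta p=\varepsilon\xi$. Since $I$ has length at most $n\varepsilon$, we have $p\in\mathcal S$. Therefore
$$\varepsilon=\xi^\top P_\theta p\le\sum_i|\xi^\top P_\theta d_i|=-\xi^\top P_\theta c.\tag{6}$$

Now consider a short interval in $I$ with left endpoint $\varphi$, and let $m:=\lceil2\log_2(n+1)\rceil$. Use (2) to choose $p_0,\dots,p_m\in\operatorname{gr}H$ successively, with
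$$P_\varphi p_0=-P_\varphi c,\qquad P_\varphi p_1=Q_\varphi(c+p_0),\qquad P_\varphi p_{k+1}=Q_\varphi p_k\quad(1\le k<m).$$
We have $|c|\le2n$ and $|p_0|\le2n(n+1)$. Hence $|p_k|\le2n(n+2)\varepsilon^{-k}$ for $k\ge1$.

For $\theta$ in this short interval, $t:=\tan(\theta-\varphi)$ lies in $[0,\varepsilon/2]$. Put $q:=c+\sum_{k=0}^mt^kp_k$. The expression $(P_\varphi-tQ_\varphi)q$ telescopes to $-t^{m+1}Q_\varphi p_m$. By (1),
$$|P_\theta q|\le\varepsilon\, n(n+2)\,2^{-m}<\varepsilon.\tag{7}$$
If a unit vector $\xi$ had nonpositive inner product with all $P_\theta d_i$ and all $P_\theta p_k$, then (6) would give $\xi^\top P_\theta q\le-\varepsilon$, contradicting (7). These vectors therefore positively span $\mathbb R^n$.

Let $\mathcal D$ consist of the $d_i$ of all long intervals and the $p_k$ of all short intervals. It is informative by Lemma 5.2, and
$$|\mathcal D|\le2n\lceil s/(2n)\rceil+s(m+1)\le2n+s(m+2).$$
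The stated bound follows. ∎

We next show that the logarithm is necessary. We divide $[-1,1]$ into windows and attach to each a linear system with poles close to the real axis. A complete set will have to approximate the resolvent of each of these systems, using separate measurements for each window.

The following lemma keeps the windows apart. It combines two standard devices: a factorization of the order relation with logarithmic margin (compare [17]) and nearly orthogonal random vectors [18].

**Lemma 9.** *Let $L,W,m$ be positive integers, let $J=2^L$, and let $n\ge6LW^2(L+2m)$. There are unit vectors $a_j,\xi_j\in\mathbb R^n$ and linear isometries $U_j:\mathbb R^{2m}\to\mathbb R^n$, $1\le j\le J$, such that for all $i,j$,*
$$U_j^\top a_i=U_j^\top\xi_i=0,\qquad\Big|\xi_j^\top a_i-\frac{\operatorname{sign}(i-j)}{L}\Big|\le\frac1W,$$
*and $\|U_j^\top U_i\|\le1/W$ whenever $i\ne j$.*

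**Proof.** Put $\kappa=6LW^2$. To each nonempty binary word $w$ of length at most $L$, assign an independent, uniformly random $u_w\in\{\pm\kappa^{-1/2}\}^\kappa$. By Hoeffding's inequality, two distinct words satisfy $|u_w^\top u_{w'}|>1/W$ with probability at most $2e^{-3L}$. There are fewer than $2\cdot4^L$ pairs, and $4\cdot4^Le^{-3L}<1$. We may thus fix the vectors so that no pair has this property.

Identify $1,\dots,J$ with the words of length $L$ in lexicographic order. Let $j|r$ be the prefix of $j$ of length $r$, and let $(j|r)'$ be this prefix with its last letter changed. Let $\sigma_{jr}=1$ if the $r$th letter of $j$ is $0$, and $\sigma_{jr}=-1$ otherwise. In $(\mathbb R^\kappa)^L$ define
$$a_j:=L^{-1/2}\big(u_{j|r}\big)_{r=1}^L,\qquad\xi_j:=L^{-1/2}\big(\sigma_{jr}\,u_{(j|r)'}\big)_{r=1}^L .$$
We have $(j|r)'=i|r$ exactly when $r$ is the first position at which $i$ and $j$ differ. In that case $\sigma_{jr}=\operatorname{sign}(i-j)$. This gives the estimate for $\xi_j^\top a_i$.

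Finally, put $U_jz:=u_j\otimes z$, and embed $(\mathbb R^\kappa)^L$ and $\mathbb R^\kappa\otimes\mathbb R^{2m}$ as orthogonal subspaces of $\mathbb R^n$. ∎

**Theorem 10.** *Let $L,W,\rho$ be positive integers with $W\ge360Le^{\pi\rho}$, and put $h=2^{-L}/W$. If $n\ge18L\rho W^3$, then*
$$T(n,h/12)\ge\frac{\rho}{2h}.$$

**Proof.** *Step 1: The cone.* Put $J=2^L$, $\ell=1/J$ and $m=\rho W$, so that $h=\ell/W$. Since $L\le m$, Lemma 9 applies. We identify $\mathbb R^{2m}$ with $\mathbb C^m$. All spans below are real.

The windows $[c_j-\ell,c_j+\ell]$ with centers $c_j=-1+(2j-1)\ell$ cover $[-1,1]$. In the middle half of window $j$, take the points
$$\lambda_{jk}:=c_j-\ell/2+kh/\rho,\qquad k=1,\dots,m.$$
With $\mathrm i$ the imaginary unit, define
$$A_j:=\operatorname{diag}(\lambda_{jk}+\mathrm ih)_{k=1}^m,\qquad b:=\frac h{\sqrt\rho}(1,\dots,1)^\top,\qquad r_j(\lambda):=(\lambda I-A_j)^{-1}b .$$
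Then $|b|=h\sqrt W\le\ell$. For real $\lambda$ we have $\|(\lambda I-A_j)^{-1}\|\le1/h$, and comparison with an integral gives
$$|r_j(\lambda)|^2=\frac1\rho\sum_k\frac{h^2}{(\lambda-\lambda_{jk})^2+h^2}\le\frac{2+\pi\rho}{\rho}\le9 .$$

Let $\mathcal K$ consist of all $p=(x,y)$ of the form
$$x=\sum_{i=1}^J\big(t_ia_i+U_iz_i+w_i'\big),\qquad y=\sum_{i=1}^J\big(s_ia_i+U_i(A_iz_i+t_ib)+w_i\big).$$
Here the *parameters* $t_i\ge0$, $s_i\in\mathbb R$, $z_i\in\mathbb C^m$ and $w_i,w_i'\in\ker U_i^\top$ are subject to
$$|s_i-c_it_i|\le\ell t_i,\qquad|z_i|\le4t_i,\qquad|w_i|\le ht_i,\qquad|w'_i|\le ht_i .$$
The parameters range over a closed convex cone, and $\mathcal K$ is a linear image of that cone. For $|\lambda|\le1$,
$$E_\lambda p=\sum_i\Big((s_i-\lambda t_i)a_i+U_i\big((A_i-\lambda I)z_i+t_ib\big)+e_i\Big),\tag{8}$$
where $e_i=w_i-\lambda w_i'$ satisfies $U_i^\top e_i=0$ and $|e_i|\le2ht_i$.

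*Step 2: Solutions of $E_\lambda p=0$.* Suppose that $|\lambda-c_j|\le\ell/2$ and $E_\lambda p=0$. We claim that any parameters of $p$ satisfy
$$\sum_{i\ne j}t_i\le\frac{48L}{W}\,t_j,\qquad|z_j-t_jr_j(\lambda)|\le\frac{528L}{W}\,t_j.\tag{9}$$

For $i\ne j$, put $\Delta_i:=|c_i-\lambda|\ge3\ell/2$, and let $S:=\sum_{i\ne j}\Delta_it_i$. For these $i$,
$$\operatorname{sign}(i-j)(s_i-\lambda t_i)\ge\frac{\Delta_it_i}3,\qquad\operatorname{sign}(i-j)\,\xi_j^\top a_i\ge\frac1{2L},\qquad|e_i|\le\frac{2\Delta_it_i}{W}.$$
Multiply (8) by $\xi_j^\top$. The term with $i=j$ has absolute value at most $3\ell t_j/(2W)+2ht_j\le4ht_j$. Hence
$$\Big(\frac1{6L}-\frac2W\Big)S\le4ht_j .$$
Since $W\ge24L$, we obtain $S\le48Lht_j$. The first inequality in (9) follows, because $\Delta_i\ge\ell$.

Next, multiply (8) by $U_j^\top$. For $i\ne j$ we have $\|A_i-\lambda I\|\le\Delta_i+\ell/2+h\le2\Delta_i$, and so $|(A_i-\lambda I)z_i+t_ib|\le9\Delta_it_i$. Consequently
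$$|(A_j-\lambda I)z_j+t_jb|\le\frac{(9+2)S}{W}\le\frac{528Lh}{W}\,t_j.$$
Applying $(A_j-\lambda I)^{-1}$ gives the second inequality in (9).

*Step 3: The hypotheses of Lemma 7.* If $p=0$, then (9) holds for both $j=1$ and $j=2$. As $48L<W$, all $t_i$ vanish, and with them all other parameters. The linear map defining $\mathcal K$ thus annihilates no nonzero element of the parameter cone, which implies that $\mathcal K$ is closed.

The span of $\mathcal K$ contains $\ker U_j^\top\times\ker U_j^\top$ for each $j$. Since $\operatorname{im}U_1\cap\operatorname{im}U_2=\{0\}$, this span is $\mathbb R^{2n}$.

Let $\lambda$ lie in window $j$, and let $|v|=h$. Take
$$t_j=1,\quad s_j=\lambda,\quad z_j=r_j(\lambda)+(A_j-\lambda I)^{-1}U_j^\top v,\quad w_j=v-U_jU_j^\top v,$$
and set all other parameters to zero. These parameters are admissible, and $E_\lambda p=v$. Moreover, $|x|\le\sqrt{17}$ and $|y|\le|x|+h$, so $|p|\le8$. By scaling, Lemma 7 applies with $\varepsilon=h/12$.

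*Step 4: Assigning measurements to windows.* Let $\mathcal D\subseteq\mathcal K$ be complete. Fix parameters $t_i(d),z_i(d),\dots$ for each $d\in\mathcal D$. The sets
$$\mathcal D_j:=\Big\{d\in\mathcal D \;:\; t_j(d)>\sum_{i\ne j}t_i(d)\Big\}$$
are pairwise disjoint. Put $\mathcal V_j:=\operatorname{span}\{z_j(d)\mid d\in\mathcal D_j\}$.

Fix $\lambda=\lambda_{jk}$. By completeness there are $\mu_d>0$ such that $p=\sum_d\mu_dd$ satisfies $E_\lambda p=0$. Give $p$ the parameters $t_i=\sum_d\mu_dt_i(d)$, $z_i=\sum_d\mu_dz_i(d)$, and so on. Some $t_i$ is positive, so $t_j>0$ by (9). Scale the weights so that $t_j=1$. Then
$$\Big|\sum_{d\notin\mathcal D_j}\mu_dz_j(d)\Big|\le4\sum_{d\notin\mathcal D_j}\mu_dt_j(d)\le4\sum_{i\ne j}t_i\le\frac{192L}{W}.$$
Together with (9), this shows that
$$\operatorname{dist}\big(r_j(\lambda_{jk}),\mathcal V_j\big)\le\frac{720L}{W}\le2e^{-\pi\rho},\qquad k=1,\dots,m.\tag{10}$$

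*Step 5: The dimension of $\mathcal V_j$.* Let $G$ be the real $m\times m$ matrix whose $k$th column is the imaginary part of $r_j(\lambda_{jk})$. Its entries are
$$G_{lk}=\frac{\rho^{-1/2}}{1+(k-l)^2/\rho^2}=\frac{\sqrt\rho}2\int_{\mathbb R}e^{-\rho|\omega|}e^{\mathrm i(k-l)\omega}\,d\omega .$$
For $g\in\mathbb R^m$, restricting the integral to $[-\pi,\pi]$ and using Parseval's identity gives
$$g^\top Gg\ge\frac{\sqrt\rho}2\,e^{-\pi\rho}\int_{-\pi}^{\pi}\Big|\sum_kg_ke^{\mathrm ik\omega}\Big|^2d\omega\ge3e^{-\pi\rho}|g|^2 .$$

Suppose that $|\mathcal D_j|\le m/2$. Then there is an orthogonal projection $\Pi$ on $\mathbb R^m$, of rank at least $m/2$, that annihilates the imaginary parts of all vectors in $\mathcal V_j$. The last estimate and (10) bound the Frobenius norm of $\Pi G$ from both sides:
$$\frac m2\cdot9e^{-2\pi\rho}\le\|\Pi G\|_F^2\le m\cdot4e^{-2\pi\rho}.$$
This is impossible. Hence $|\mathcal D|\ge\sum_j|\mathcal D_j|\ge Jm/2=\rho/(2h)$, and Lemma 7 completes the proof. ∎

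Theorems 8 and 10 together resolve Problem 1 as soon as the dimension is polylogarithmic in $1/\varepsilon$.

**Theorem 11.** *There are absolute constants $c,C>0$ such that, for all $\varepsilon\in(0,1]$ and $n\ge\max\{2,\log_2^5(1/\varepsilon)\}$,*
$$c\Big(n+\frac{\ln n}{\varepsilon}\Big)\le T(n,\varepsilon)\le C\Big(n+\frac{\ln n}{\varepsilon}\Big).$$

**Proof.** The upper bound is Theorem 8. For the lower bound, fix a large absolute constant $n_0$. If $n<n_0$, then $1/\varepsilon$ is bounded. If $n\ge\varepsilon^{-2}$, then $\varepsilon^{-1}\ln n\le n$. In both cases (4) suffices.

Suppose that $n_0\le n<\varepsilon^{-2}$. Put $W=\lfloor n^{1/4}\rfloor$ and $\rho=\lfloor(\ln n)/100\rfloor$, and let $L$ be the largest integer with $12\cdot2^LW\le1/\varepsilon$. For large $n_0$ we have $\rho\ge1$ and $1\le L\le\log_2(1/\varepsilon)\le n^{1/5}$.

Since $1/5+\pi/100<1/4$ and $1/5+3/4<1$, both hypotheses of Theorem 10 hold when $n_0$ is large. By the choice of $L$, we have $12\varepsilon\le h<24\varepsilon$. Therefore
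$$T(n,\varepsilon)\ge T(n,h/12)\ge\frac{\rho}{48\varepsilon}.$$
Combining this with (4) proves the theorem. ∎

## VI. Informative data in fixed dimension

Some lower bound on $n$ is necessary in Theorem 11, because in a fixed dimension the growth in $1/\varepsilon$ is sublinear.

**Theorem 12.** *For all $n\ge2$ and $\varepsilon\in(0,1]$,*
$$T(n,\varepsilon)\le150\,n^{3/2}\,\varepsilon^{-(1-1/n)}.$$

**Proof.** Let $H$ be closed and reachable with margin $\varepsilon$, and put $\mathcal K=O\operatorname{gr}H$. Let $v$ be one of the $2n$ signed coordinate vectors, and define
$$\Xi_v:=\{\xi \;:\; \xi^\top v=1,\ |\xi|\le\sqrt n\}.$$
Every nonzero vector has a positive multiple in one of these sets. We construct a subset of $\mathcal K$ that contains, for each $(\xi,\lambda)\in\Xi_v\times[-1,1]$, a point $p$ with $\xi^\top E_\lambda p>0$.

By (2) and (5), for every $s\in[-1,1]$ there is $(x,sx+\varepsilon v)\in\mathcal K$ with $|x|\le1$. If $x=0$ for some $s$, this one point suffices. Otherwise we rescale to obtain $p(s)\in\mathcal K$ with
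$$E_\lambda p(s)=\varepsilon(s)v+(s-\lambda)x(s),\qquad|x(s)|=1,\quad\varepsilon(s)\ge\varepsilon .$$

We select values of $s$ by bisection. Start with $S=\{-1,1\}$ and the single active interval $[-1,1]$. Call an active interval *bad* if it contains a $\lambda$ for which some $\xi\in\Xi_v$ satisfies $\xi^\top E_\lambda p(s)\le0$ for all $s\in S$. In each round, add the midpoints of all bad intervals to $S$, and let their halves be the new active intervals. Once no interval is bad, $\{p(s)\mid s\in S\}$ has the required property.

Consider a round in which the active intervals have length $h$, and let $[a,a+h]$ be bad, with witness $(\xi,\lambda)$. Then $(\lambda-s)\xi^\top x(s)\ge\varepsilon$ for all $s\in S$. In particular, $\xi^\top x(a)\ge\varepsilon/h$, while $\xi^\top x(s)<0$ for all $s\in S$ with $s\ge a+h$.

It follows that $\gamma:=\varepsilon/(h\sqrt n)\le1$, so the procedure terminates. It also follows that the unit vectors $x(a)$ of different bad intervals in this round are at least $\gamma$ apart. The open balls of radius $\gamma/2$ around them are disjoint and lie in a spherical shell. Their number is therefore at most
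$$\frac{(1+\gamma/2)^n-(1-\gamma/2)^n}{(\gamma/2)^n}\le2n\Big(\frac3\gamma\Big)^{n-1}\le\Big(\frac{12}\gamma\Big)^{n-1}.$$

With $M=12\sqrt n/\varepsilon$, the round thus adds at most $\min\{2/h,(Mh)^{n-1}\}$ points. Summing over dyadic $h$, separately above and below $M^{-(1-1/n)}$, gives $|S|\le2+6M^{1-1/n}$.

Take the union of the resulting sets over all $v$, add at most $2n$ points of $\mathcal K$ with the same span as $\mathcal K$, and apply $O^{-1}$. By Lemma 5.2 this data set is informative. Its size is at most $2n(3+6M^{1-1/n})$, which gives the stated bound. ∎

For lower bounds we use narrow cones around curves. A *kernel of order $d$* is a function on $[-1,1]^2$ of the form
$$F(s,t)=\tau(t)-\tau(s)+g(s)^\top\big(f(t)-f(s)\big),$$
where $\tau$ is real-valued, $f$ and $g$ take values in $\mathbb R^d$, and all three are continuous. A sum of kernels is a kernel, and the orders add.

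**Lemma 13.** *Let $\beta,c>0$, and let $F$ be a kernel of order $d$ such that*
$$\operatorname{sign}(t-s)\,F(s,t)\ge c\,|t-s|^\beta\qquad\text{for all }s,t.\tag{11}$$
*Then there is $c'>0$ such that $T(n,\varepsilon)\ge c'\varepsilon^{-1/(1+\beta)}$ for all $n\ge d+2$ and $\varepsilon\in(0,1]$.*

**Proof.** Define vectors in $\mathbb R^n$ by
$$x(t):=\big(1,\tau(t),f(t),0\big),\qquad\xi(s):=\big(-\tau(s)-g(s)^\top f(s),\,1,\,g(s),\,0\big),$$
so that $\xi(s)^\top x(t)=F(s,t)$. Let $M\ge1$ bound their norms, and put $h=5M\varepsilon$. By (4) we may assume that $h<1$.

Let $\mathcal K$ be the conic hull of the points $(x(t),tx(t))+e$ with $|t|\le1$ and $|e|\le h$. These generators form a compact set on which the first coordinate is positive, so $\mathcal K$ is closed. It clearly spans $\mathbb R^{2n}$. For $|v|=h$, the generator $p=(x(\lambda),\lambda x(\lambda)+v)$ satisfies $E_\lambda p=v$ and $|p|\le3M$. Hence Lemma 7 applies.

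By (11), a generator $p$ with parameter $t$ satisfies
$$\xi(s)^\top E_sp\ge c|t-s|^{1+\beta}-2Mh .$$
Define $\delta$ by $c\delta^{1+\beta}=4Mh$. If $|s-s'|\ge2\delta$, then $\xi(s)^\top E_sp+\xi(s')^\top E_{s'}p\ge0$ for all generators, and thus for all $p\in\mathcal K$. No point of $\mathcal K$ makes both terms negative.

On the other hand, a complete set contains, for each $s\in(-1,1)$, a point $p$ with $\xi(s)^\top E_sp<0$. It therefore has at least $1/\delta$ elements. ∎

**Example 14.** The kernel $F(s,t)=t-s$ has order $0$ and satisfies (11) with $\beta=1$. The corresponding cone surrounds the curve $(1,t,t,t^2)$ in $\mathbb R^4$. Together with Theorem 12, this resolves Problem 1 in the plane:
$$T(2,\varepsilon)=\Theta(\varepsilon^{-1/2}).$$

A Lipschitz kernel cannot satisfy (11) with $\beta<1$, but fractal kernels can. Related gains from fractal constructions occur for point-line configurations [19] and for vertical curves in the Heisenberg group [20]. We use Weierstrass-type series.

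**Theorem 15.**

1. *There are $\alpha>1/2$ and $c>0$ such that $T(n,\varepsilon)\ge c\,\varepsilon^{-\alpha}$ for all $n\ge3$ and $\varepsilon\in(0,1]$.*
2. *For every $\alpha<1$ there are $n_\alpha$ and $c_\alpha>0$ such that $T(n,\varepsilon)\ge c_\alpha\varepsilon^{-\alpha}$ for all $n\ge n_\alpha$ and $\varepsilon\in(0,1]$.*

**Proof.** We first construct a family of kernels of order one. Let $\beta\in(0,1)$, $\Lambda>1$, $\omega>0$ and $\psi\in\mathbb R$. For $k\ge0$, put $\omega_k=\omega\Lambda^k$ and
$$f_k(t)=\omega_k^{-\beta/2}\sin(\omega_kt+\psi),\qquad g_k(t)=\omega_k^{-\beta/2}\cos(\omega_kt+\psi).$$
Let $F_{\omega,\psi}$ be the kernel given by the absolutely and uniformly convergent series
$$f=\sum_kf_k,\qquad g=\sum_kg_k,\qquad\tau=-\frac12\sum_kg_kf_k-\sum_{j<k}g_jf_k .$$
Expanding the products gives
$$F_{\omega,\psi}(s,t)=\sum_k\omega_k^{-\beta}\,\Phi(\omega_ks+\psi,\ \omega_kt+\psi)+R(s,t),\tag{12}$$
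where
$$\Phi(a,b)=\tfrac12\sin(b-a)+\tfrac12\sin(a+b)\big(1-\cos(b-a)\big),$$
$$R(s,t)=\sum_{j<k}\Big(g_k(s)\big(f_j(t)-f_j(s)\big)-\big(g_j(t)-g_j(s)\big)f_k(t)\Big).$$
Write $r=|t-s|>0$ and $\eta=2/(\Lambda^{\beta/2}-1)$. Summing first over $k$, we find
$$|R(s,t)|\le\eta\sum_j\omega_j^{-\beta}\min\{2,\omega_jr\}.\tag{13}$$

To prove 1), take $\Lambda=2500$ and $\nu=33/32$, and define $\beta$ by $\Lambda^{1-\beta}=\nu$. Then $\Lambda^\beta>49^2$, so $\eta\le1/24$. By (12) and (13),
$$\operatorname{sign}(t-s)F_{1,0}(s,t)\ge\sum_{k\ge0}\Lambda^{-k\beta}\,\zeta(\Lambda^kr),$$
where $\zeta(u)=\frac12(\sin u+\cos u-1)-\frac1{24}\min\{2,u\}$. We have $\zeta(u)\ge u/8$ for $0\le u\le1$, and $\zeta(u)\ge-2$ for all $u\geq 0$.

Let $k_1\ge0$ be the least integer with $\Lambda^{k_1}r>1$. The terms with $k<k_1$ contribute at least
$$\frac r8\sum_{k<k_1}\nu^k=4r(\nu^{k_1}-1).$$
The remaining terms contribute at least $-3\Lambda^{-k_1\beta}\ge-3r\nu^{k_1}$. Hence the kernel $F=F_{1,0}+4(t-s)$, which has order one, satisfies
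$$\operatorname{sign}(t-s)F(s,t)\ge r\nu^{k_1}\ge r^\beta .$$
Lemma 13 gives 1), with $\alpha=1/(1+\beta)>1/2$.

To prove 2), fix $\beta\in(0,1)$ with $1/(1+\beta)\ge\alpha$, and put
$$\chi(u):=u^{-\beta}\big(\sin u-2\eta\min\{2,u\}\big).$$
The integral $\int_0^\infty u^{-1-\beta}\sin u\,du$ is positive, because $u^{-1-\beta}$ is strictly decreasing. The integral $\int_0^\infty u^{-1-\beta}\min\{2,u\}\,du$ is finite. We can therefore fix $\Lambda$ so large that $I:=\int_0^\infty\chi(u)\,du/u>0$.

For a positive integer $d$, put $q=\Lambda^{1/d}$ and $C=\sum_{k<0}q^{k(1-\beta)}$. Consider the kernel of order $2d$
$$F:=C(t-s)+\sum_{l=0}^{d-1}\big(F_{q^l,0}+F_{q^l,\pi/2}\big).$$
In each pair the second terms of $\Phi$ cancel, and each frequency $q^k$, $k\ge0$, occurs in exactly one pair. Also, $\chi(u)\le u^{1-\beta}$ implies $Cr\ge r^\beta\sum_{k<0}\chi(q^kr)$. By (12) and (13),
$$\operatorname{sign}(t-s)F(s,t)\ge r^\beta\sum_{k\in\mathbb Z}\chi(q^kr).$$

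The function $x\mapsto\chi(e^x)$ is continuous and decays exponentially as $|x|\to\infty$. Its Riemann sums $(\ln q)\sum_k\chi(q^kr)$ thus converge to $I$ as $d\to\infty$, uniformly in $r$. For large $d$ the kernel $F$ satisfies (11), and Lemma 13 gives 2) with $n_\alpha=2d+2$. ∎

**Remark 16.** Informativity enters our proofs only through Lemma 5. All bounds therefore remain valid, over the same class of processes, if informativity for reachability is replaced by informativity for null-controllability.

## VII. Conclusions

We have studied how many exact state measurements are needed to certify reachability of a conically constrained linear system. With input constraints alone the number is linear in the dimension. With joint constraints and margin $\varepsilon$, the worst-case number is $\Theta(n+\varepsilon^{-1}\log n)$ for $n\ge\log_2^5(1/\varepsilon)$, and $\Theta(\varepsilon^{-1/2})$ for $n=2$.

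Between these regimes our bounds do not match. For fixed $n\ge3$ the growth exponent is confined to $(1/2,\,1-1/n]$ and tends to $1$, but we have not determined its value. The power $5$ in Theorem 11 has not been optimized. It also remains open whether an online experiment, in the spirit of [9], can attain the upper bounds along a single trajectory and without knowledge of the system.
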